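# A general confidence bound for the right endpoint

Claude

*Autonomous unpublished manuscript*

### with an optimal test of its finiteness

**Abstract.** We construct one upper confidence bound for the right endpoint that serves the Weibull domain, the Gumbel domain with finite endpoint, and distributions with infinite endpoint. It has a finite-sample coverage guarantee over a convexity class, with no bias condition on the number $k$ of upper order statistics. The class contains every *tame* tail, including all densities built from algebraic operations, exponentials and logarithms. For such tails, finite and infinite endpoints are separated by comparing the estimated extreme value index with $-\{1/\log t+1/(\log t\,\log\log t)+\cdots\}$, where $t=n/k$. This yields an asymptotically most powerful invariant test of finiteness. A version of the bound with no tuning parameter is optimal at each tame distribution, among all bounds with the same coverage. Optimality holds with the exact constant in the Gumbel domain, and in rate for every negative index other than $-1/2$. The same correction gives an explicit estimator whose error is negligible relative to that of the sample maximum, for all tame bounded tails with index in $(-1/2,0]$.

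**KEY WORDS AND PHRASES:** Extreme value theory, Endpoint, Honest confidence bound, Greenwood statistic, Hardy field, Human lifespan

## 1 Introduction

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of an i.i.d. sample from a distribution function (d.f.) $F$. By the extreme value theorem, the only non-degenerate limits of linearly normalized maxima are of the type $G_\gamma(x)=\exp\{-(1+\gamma x)^{-1/\gamma}\}$, where $\gamma\in\mathbb R$ is the extreme value index (EVI). With $U(t):=F^{\leftarrow}(1-1/t)$, the limit is $G_\gamma$ [notation: $F\in\mathcal D(G_\gamma)$] exactly when, for some positive function $a$,
$$\lim_{t\to\infty}\frac{U(tx)-U(t)}{a(t)}=\frac{x^\gamma-1}{\gamma},\qquad x>0$$
(de Haan and Ferreira, 2006). The right endpoint $x^F:=\sup\{x:F(x)<1\}$ is finite if $\gamma<0$ and infinite if $\gamma>0$. Both cases occur at $\gamma=0$. Inference usually draws on the $k+1$ largest observations, with $k=k_n$ *intermediate*: $k\to\infty$ and $k/n\to0$.

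The classical theory of endpoint estimation assumes $\gamma<0$ (Hall, 1982; Smith, 1987; Ferreira et al., 2003; Wang et al., 2019). Fraga Alves and Neves (2014) and Fraga Alves, Neves and Rosário (2017) set out to treat all $\gamma\le0$ by one procedure. Their general estimator is consistent throughout, but for $\gamma<0$ its error has order $a(n/k)$, which exceeds that of $X_{n,n}$. The accompanying confidence bound needs $-1/2<\gamma<0$ and a condition tying $k$ to the unknown tail.

Conditions of the latter kind also underlie the tests used to justify a finite endpoint (Neves and Fraga Alves, 2007; Neves and Pereira, 2010). They matter, because unbounded laws such as the Gompertz have a negative penultimate index at every threshold (Kaufmann and Reiss, 2007; Belzile et al., 2022). Inside the Gumbel domain, the closest work is by de Valk (2016) and Albert et al. (2020), who extrapolate under extended regular variation of $U(e^u)$ or of its logarithm. This is the first level of the logarithmic scale used below.

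This paper answers three questions without knowledge of the domain, or of the level in that scale. Is the endpoint finite? How small can a valid upper bound for it be? Can the sample maximum be improved upon?

Several ingredients are classical. The series in the abstract comes from the De Morgan–Bertrand convergence test, and its role in asymptotic integration is known from the theory of Hardy fields (Rosenlicht, 1983; Aschenbrenner et al., 2017). The monotonicity of Greenwood's statistic goes back to Marshall et al. (1967). Arendarczyk et al. (2022) used it for inference on a Pareto shape parameter, and Hall and Wang (1999) based an endpoint estimator on a Greenwood statistic. Judging a confidence procedure at each member of a shape class follows Cai et al. (2013). What is new is a single least favourable distribution for all tame tails, the procedures it calibrates, and the matching lower bounds.

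Section 2 defines the procedures and Section 3 states the results. Section 4 compares them with earlier methods in key models, and Section 5 returns to the supercentenarian data. Section 6 lists some concluding remarks. All proofs are in Appendix A.

## 2 Semi-parametric approach to endpoint bounds

Write $V(u):=U(e^u)$, $u>0$, and $u_k:=\log(n/k)$. We may take $X_{i,n}=V(E_{i,n})$, where the $E_{i,n}$ are standard exponential order statistics. The *local index* of an increasing function $R$ is $R''/R'$. That of $V$ is the penultimate EVI, which is constant for a generalized Pareto distribution (GPD).

For $k\ge2$ and numbers $z_0>\dots>z_k$, let
$$N_r:=\frac1k\sum_{i=0}^{k-1}(z_i-z_k)^r,\qquad S:=1-\frac12\Bigl(1-\frac{N_1^2}{N_2}\Bigr)^{-1},\qquad A:=N_1(1-S).\tag{1}$$
Thus $S$ is an increasing function of Greenwood's statistic $N_2/N_1^2$. For $z_i=R(E_{n-i,n})$ we write $S_k[R]$ and $A_k[R]$. Then $\hat\gamma:=S_k[V]$ and $\hat a:=A_k[V]$ are the location invariant moment estimators, and the usual endpoint estimator is $X_{n-k,n}-\hat a/\hat\gamma$.

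The unbounded functions $\log u$ and $\log\log u$ have local indices $-1/u$ and $-1/u-1/(u\log u)$. To allow for all such functions at once, put $L_1:=1+u$, $L_{j+1}:=1+\log L_j$, and
$$\lambda(u):=\sum_{j\ge1}\frac1{L_1(u)\cdots L_j(u)},\qquad \ell(u):=\int_1^u\exp\Bigl(-\int_1^w\lambda\Bigr)dw.\tag{2}$$
The function $\ell$ has local index $-\lambda$. It is unbounded, but grows more slowly than every iterated logarithm. It is an Abel function for $e^u-1$, as studied by Szekeres (1962).

When $x^F<\infty$, let $q:=x^F-V$ and $s:=-\log q$. When $x^F=\infty$, let $s:=V$.

**The convexity class.** For $u_0\ge0$, the class $\mathcal C(u_0)$ consists of all $F$ for which, on $(u_0,\infty)$, the function $s$ is finite, strictly increasing and convex as a function of $\ell$. For smooth $s$, convexity means $s''/s'\ge-\lambda$. No domain of attraction is assumed.

**Tame tails.** A Hardy field is a field of germs of real functions at $+\infty$ that is closed under differentiation. We call $F$ *tame* if $s$ is finite, its germ lies in a Hardy field, and it eventually exceeds some iterated logarithm of $u$.

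We use two standard facts (Rosenlicht, 1983). First, each element of a Hardy field is eventually smooth to any given order, monotone and of constant sign, so it has a limit in $[-\infty,\infty]$. Second, each Hardy field extends to one that contains the constants and the identity, and is closed under exponentials, logarithms of positive elements and antiderivatives.

Composing such a field with the inverse of an element $h\to\infty$ gives another Hardy field. Take $h(x)=-\log(1-F(x))$, or $h(x)=-\log(1-F(x^F-1/x))$ if $x^F<\infty$. It follows that $F$ is tame whenever $h$ lies in a Hardy field, tends to infinity and is bounded by an iterated exponential. By Hardy (1910), this covers every law given near $x^F$ by a density built from algebraic operations, $\exp$ and $\log$. Examples are the beta, normal, gamma, Gompertz–Makeham and negative Fréchet laws, and the four models of Fraga Alves et al. (2017).

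**The bounds.** Fix $\alpha\in(0,1)$ and let
$$c_{n,k}(\alpha):=\inf\{c:P(S_k[\ell]\le c)\ge\alpha\}.$$
This number does not depend on $F$ and can be simulated. For $X_{n,n}<b<\infty$, let $S_k(b)$ be $S$ evaluated at $z_i=-\log(b-X_{n-i,n})$, and let $S_k(\infty):=\hat\gamma$. The *general confidence bound* is
$$B_{n,k}(\alpha):=\sup\{b\in(X_{n,n},\infty]:\ S_k(b)\ge c_{n,k}(\alpha)\}.\tag{3}$$
Here $\sup\emptyset:=X_{n,n}$, and we put $B_{n,k}(\alpha):=\infty$ if there are ties among the $k+1$ largest observations. The function $S_k(\cdot)$ is monotone, so (3) can be computed by bisection.

To remove the choice of $k$, let $n\ge100$, and let $I,J$ be the largest integers with $2^I\le(\log n)^3$ and $2^J\le(\log n)^2$. Define
$$B_n:=\min_{1\le i\le I}B_{n,2^i}(\alpha_i),\qquad \alpha_i:=\frac{\alpha}{3\,(1+\min(i,|i-J|))^{2}}.\tag{4}$$

## 3 Endpoint bounds, testing and estimation

Some restriction beyond the domain of attraction is necessary. The following diagonal argument is in the spirit of Dembo and Peres (1994).

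**Proposition 1.** *Let tests $\phi_n$ satisfy $\limsup E_F\phi_n\le\alpha$ for every $F\in\mathcal D(G_0)$ with $x^F=\infty$. Then, for each $\varepsilon>0$, some tame $F\in\mathcal D(G_0)$ with $x^F<\infty$ has $\limsup E_F\phi_n\le\alpha+\varepsilon$.*

Convexity is enough for coverage.

**Theorem 2.** *Let $F\in\mathcal C(u_0)$, and let $K$ be binomial with parameters $n$ and $e^{-u_0}$. For all $2\le k<n$,*
$$P\bigl(B_{n,k}(\alpha)<x^F\bigr)\le\alpha+P(K\le k),\qquad P\bigl(B_n<x^F\bigr)\le\alpha+P\bigl(K\le(\log n)^3\bigr).$$
*Every tame $F$ belongs to $\mathcal C(u_0)$ for some $u_0$.*

The remainder is zero if $u_0=0$. For any fixed $u_0$, it is exponentially small in $n$ along every intermediate sequence.

For the results on accuracy we assume
$$F\text{ is tame},\qquad x^F<\infty,\qquad F\in\mathcal D(G_\gamma)\text{ for some }\gamma\le0.\tag{T}$$
They are expressed through
$$\theta:=s',\qquad \delta:=\theta'/\theta+\lambda.$$
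Under (T), $\theta=V'/q$ is the ratio of the local scale to the distance from the endpoint, and $\theta\to-\gamma$. The function $\delta$ is the margin by which convexity holds, and $\delta/\theta\to0$. Let $\Phi$ be the standard normal d.f. and $z_{1-\alpha}:=\Phi^{\leftarrow}(1-\alpha)$.

**Theorem 3.** *Assume (T). Let $k$ be intermediate, with $\sqrt k\,\theta(u_k)\to\mu\in[0,\infty]$. For $1<r\le\infty$,*
$$P\Bigl(\frac{B_{n,k}(\alpha)-X_{n-k,n}}{x^F-X_{n-k,n}}<r\Bigr)\longrightarrow\Phi\bigl(\mu(1-1/r)-z_{1-\alpha}\bigr).\tag{5}$$
*Let $B_n'$ be any location and scale equivariant function of the $k+1$ largest observations with $\limsup P_G(B_n'<x^G)\le\alpha$ for each tame $G\in\mathcal D(G_0)$. With $B_n'$ in place of $B_{n,k}(\alpha)$, the upper limit of the left side of (5) is at most the right side.*

The competitors in Theorem 3 need only be valid pointwise at tame laws. This optimality therefore does not refer to our choice of $\lambda$ or of the convexity class.

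Now consider the problem
$$H_0:\ x^F=\infty\qquad vs\qquad H_1:\ x^F<\infty.$$
We reject $H_0$ when $B_{n,k}(\alpha)<\infty$. In the absence of ties, this means $\hat\gamma<c_{n,k}(\alpha)$.

**Corollary 4.** *Let $k$ be intermediate.*

1. *The test has asymptotic level at most $\alpha$, uniformly over the null distributions in each $\mathcal C(u_0)$.*
2. *Under the conditions of Theorem 3, its power tends to $\Phi(\mu-z_{1-\alpha})$. No location and scale invariant test based on the same order statistics, with asymptotic level at most $\alpha$ at each tame null distribution, has larger limiting power.*
3. *If $k/\{(\log n)^2(\log\log n)^4\}\to\infty$, the test is consistent against every $F$ satisfying (T).*
4. *If $k=o((\log n)^4)$, then $c_{n,k}(\alpha)=-\lambda(u_k)-(z_{1-\alpha}+o(1))/\sqrt k$.*

We next compare $B_n$ with arbitrary bounds, which may use the whole sample and need not be equivariant. Call a sequence $B_n'$ *honest* if, for every $u_0$,
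$$\liminf_{n\to\infty}\ \inf_{G\in\mathcal C(u_0)}P_G(B_n'\ge x^G)\ge1-\alpha.$$
By Theorem 2, $B_n$ is honest. With $v:=\log n$, define
$$\Delta_n:=\begin{cases}q(v)\,v^{2\theta(v)}\,\delta(v)/\theta(v),&\gamma>-1/2,\\ q(v),&\gamma\le-1/2.\end{cases}$$

**Theorem 5.** *Assume (T). Let $B_n'$ be any honest sequence, even one designed for the given $F$.*

1. *If $\gamma=0$, then for every $\varepsilon>0$,*
$$P\bigl(B_n\le x^F+(1+\varepsilon)\Delta_n\bigr)\to1,\qquad\liminf_n P\bigl(B_n'\ge x^F+(1-\varepsilon)\Delta_n\bigr)\ge1-\alpha.$$
2. *If $\gamma<0$, then $(B_n-x^F)^+=O_p(\Delta_n)$. If also $\gamma\ne-1/2$, then*
$$\lim_{\varepsilon\downarrow0}\liminf_nP\bigl(B_n'\ge x^F+\varepsilon\Delta_n\bigr)\ge1-\alpha.$$
3. *If $\gamma>-1/2$, then $\Delta_n/(x^F-X_{n,n})\to0$ in probability.*

Finally, the series $\lambda$ corrects the usual point estimator. Let
$$\tilde x^F:=X_{n-k,n}-\frac{\hat a}{\hat\gamma+\lambda(u_k)}\tag{6}$$
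if the denominator is negative, and $\tilde x^F:=\infty$ otherwise.

**Theorem 6.** *Assume (T). Let $k$ be intermediate, with $\sqrt k\,\theta(u_k)\to\infty$. Then*
$$D_n:=\frac{\tilde x^F-x^F}{x^F-X_{n-k,n}}=O_p\Bigl(\frac{\delta(u_k)+k^{-1/2}}{\theta(u_k)}\Bigr)=o_p(1).$$
*If $\gamma=0$ and $\sqrt k\,\delta(u_k)\to b<\infty$, then $\sqrt k\,\theta(u_k)D_n\to N(b,1)$ in distribution.*

*The single choice $k=\lceil(\log n)^2(\log\log n)^6\rceil$ gives*
$$\frac{\tilde x^F-x^F}{x^F-X_{n,n}}\xrightarrow{\ p\ }0$$
*for every $F$ satisfying (T) with $-1/2<\gamma\le0$.*

## 4 Comparative study in key models

The error of the sample maximum has exact order $q(\log n)$. The table evaluates the results above in three models. By Corollary 4, the third column is also necessary for the consistency of any valid invariant test.

| Model | $\theta(u)\sim$ | Finiteness is detected when | $\Delta_n/q(\log n)\sim$ |
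|---|---|---|---|
| Beta$(1,-1/\gamma)$, $-1/2<\gamma<0$ | $-\gamma$ | $k\to\infty$ | $(-\gamma)^{-1}(\log n)^{-1-2\gamma}$ |
| $x^F-X$ standard lognormal | $(2u)^{-1/2}$ | $k/\log n\to\infty$ | $(2\log n)^{-1/2}$ |
| $1-F(x)=\exp\{-(x^F-x)^{-m}\}$ | $1/(mu)$ | $k/(\log n)^2\to\infty$ | $m/\log\log n$ |

In the last model, suppose $k/(\log n)^2\to\infty$ and $k\le n^{1-\varepsilon}$. By Lemma 10 below, the usual correction $-\hat a/\hat\gamma$ recovers only the fraction $1/(1+m)$ of the distance $x^F-X_{n-k,n}$. The estimator of Fraga Alves and Neves (2014) adds at most $X_{n-k,n}-X_{n-2k,n}$ to the maximum, which is a vanishing fraction of that distance. The estimator (6) asymptotically recovers all of it.

Since $\lambda(u)\ge1/u$, the class $\mathcal C(0)$ contains every GPD, every negative Fréchet law and every Gompertz law. For these, Theorem 2 has no remainder. By contrast, a Gompertz law gives $\sqrt k\,\hat\gamma\to-\infty$ in probability once $k/(\log n)^2\to\infty$. Comparing $\hat\gamma$ with zero then signals a finite endpoint that does not exist.

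## 5 Case study: supercentenarian women

For the lifetimes of supercentenarian women, Fraga Alves et al. (2017) report $\hat\gamma=-0.087$ at $k=487$. Hence $\sqrt k\,\hat\gamma=-1.92$, which is significant against zero at the one-sided 5% level.

Our test also needs the size $n$ of the population from which the oldest were drawn, but a crude bound suffices. For any $n\le10^{10}$ we have $\lambda(u_k)\ge1/u_k>0.059$, so
$$\sqrt k\,\bigl(\hat\gamma+\lambda(u_k)\bigr)>-0.62.$$
In the normal approximation of Corollary 4, this estimate is therefore not significant evidence of a finite lifespan. The calculation takes the data as i.i.d. and ignores the sampling problems described by Belzile et al. (2022).

## 6 Concluding remarks

- One bound is valid for all tame tails, whatever the sign of the EVI and whether or not the endpoint is finite.
- The penultimate bias always acts on the conservative side. This is why $k$ can be selected by minimizing the bound, after the adjustment of levels in (4).
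- The gains over the sample maximum are at most powers of $\log n$, and Theorem 5 shows that they are the best possible for honest bounds. Faster rates require a narrower coverage guarantee.
- Unlike the usual methods, the procedures use the exceedance rate $k/n$.
- At $\gamma=-1/2$ we prove the upper bound in Theorem 5, but no matching lower bound.

## APPENDIX A: Proofs

We write $E:=E_{n-k,n}$ and $v:=\log n$. For tame $F$, put $\xi:=\theta'/\theta$ and $\eta:=\delta/\theta$. Constants $C$ may change from line to line.

**Proof of Proposition 1.** Suppose the claim fails for some $\varepsilon$. We construct $V(u)=\int_0^u\exp(\int_0^wg)\,dw$, where $g(u)\in\{0,-2/(1+u)\}$.

Let $g$ be fixed on $[0,t_j]$, with $t_1=0$. Continue with $g=0$ until $V$ has increased by one, and with $g=-2/(1+u)$ thereafter. The resulting $F_j$ has $q(u)=C_j/(1+u)$ eventually. It is therefore tame, with finite endpoint, and in $\mathcal D(G_0)$. Choose $n_j\ge j$ with $E_{F_j}\phi_{n_j}>\alpha+\varepsilon$. Then choose $t_{j+1}>t_j+1$ beyond the switching point, with $n_je^{-t_{j+1}}<\varepsilon/2$, and keep $g$ on $[0,t_{j+1}]$.

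The final $V$ is unbounded, and its law $F$ is in $\mathcal D(G_0)$ because $g\to0$. Coupled samples of size $n_j$ from $F$ and $F_j$ differ with probability below $\varepsilon/2$. Thus $E_F\phi_{n_j}>\alpha+\varepsilon/2$ for all $j$, a contradiction. ∎

The theorems rest on five lemmas and a proposition. Let $\pi_j:=1/(L_1\cdots L_j)$ and $\lambda_j:=\pi_1+\dots+\pi_j$. Then $L_{j+1}'=\pi_j$ and $\pi_j'=-\lambda_j\pi_j$.

**Lemma 7.** *We have $1/u\le\lambda(u)\le2/u$ and $|\lambda'(u)|\le4/u^2$. As $u\to\infty$, we have $\lambda-\lambda_j=o(\pi_j)$ for each $j$, $u\lambda(u)\to1$ and $\ell(u)\to\infty$.*

**Proof.** Since $L_j\le L_1$, we have $\lambda\ge\sum_{j\ge1}(1+u)^{-j}=1/u$. With $\varphi(u):=\log(1+u)$,
$$\lambda_{j+1}(u)=\frac{1+\lambda_j(\varphi(u))}{1+u}.\tag{7}$$
The inequality $\varphi(u)\ge2u/(2+u)$ gives $\lambda_j\le2/u$ by induction. The terms $\pi_j$ and $\lambda_j\pi_j$ are decreasing, so their series converge uniformly away from zero. Hence $|\lambda'|=\sum\lambda_j\pi_j\le\lambda^2$. Also $\lambda-\lambda_j=\pi_j\,\lambda(L_{j+1}-1)=o(\pi_j)$, and $j=1$ gives $u\lambda\to1$.

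By the limit of (7), the ratio $(\ell\circ\varphi)'/\ell'=\varphi'(u)\exp\int_{\varphi(u)}^u\lambda$ is constant. It tends to one as $u\downarrow0$, because $\lambda\le2/u$. So $\ell(u)-\ell(\varphi(u))$ is a positive constant, and $\ell$ is unbounded. ∎

Under (T), define $R_0:=s$ and $R_p:=-q^p$ for $0<p\le1$. Note that $R_1=V-x^F$. The local index of $R_p$ is
$$g_p:=\xi-p\theta=\delta-\lambda-p\theta.$$
Put $\omega_p(u):=p\theta(u)/u+u^{-2}$.

**Lemma 8.** *Let $F$ be tame.*

*(a) Eventually $\min(\theta,\delta)\ge1/(u\log^2u)$.*

*(b) The function $\eta$ eventually decreases to zero.*

*Under (T), the following also hold.*

*(c) We have $\theta\to-\gamma$, $\xi'=O(u^{-2})$ and $u\xi\to\beta\in[-1,0]$, with $\beta=0$ if $\gamma<0$. For large $u$ and all $p\in[0,1]$,*
$$\sup_{w\ge u-1}|g_p'(w)|\le C\omega_p(u).$$
*Moreover $\omega_1=O(\delta)$, and $\omega_1=o(\delta)$ if $\gamma=0$.*

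*(d) Uniformly in $u\in[v-4\log v,v]$, we have $\theta(u)\sim\theta(v)$, $\delta(u)\sim\delta(v)$ and $q(u)\sim q(v)e^{\theta(v)(v-u)}$.*

*(e) If $\gamma>-1/2$ and $k=v^{2+o(1)}$, then $k^{\theta(v)}\eta(v)\to0$.*

**Proof.** Work in a Hardy field containing $s$ and all the $L_j$. It need not contain $\lambda$.

(a) Choose $j$ with $s/L_{j+1}\to\infty$. The ratio $\theta/\pi_j$ has a limit, which is $\infty$ by l'Hôpital's rule. Its logarithmic derivative $\delta_j:=\xi+\lambda_j$ is therefore eventually positive. Hence $\theta>\pi_j$ and $\delta>\pi_{j+1}$ eventually.

(b) The ratio $\delta_j/\theta$ has a limit. If this exceeded some $c>0$, integration would give $\theta e^{-cs}\ge c'\pi_j$ eventually, with $c'>0$. The left side is integrable at infinity and the right side is not. So $\delta_j/\theta$ eventually decreases to zero. Now
$$\eta=\delta_j/\theta+\sum_{i>j}\pi_i/\theta.$$
Each term of the sum has logarithmic derivative $-\xi-\lambda_i<-\delta_j$, so all of them decrease on one half-line. The sum is $o(\pi_j/\theta)$ by Lemma 7.

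(c) The function $x^F-U$ is regularly varying with index $\gamma$ (de Haan and Ferreira, 2006, Section 1.2). Thus $s(u+1)-s(u)\to-\gamma$, which identifies the limit of $\theta$. The limit $\beta$ of $u\xi$ exists. It is at least $-1$ because $\delta>0$, and at most $0$ because $\theta$ is bounded. It is zero if $\theta$ has a positive limit.

The limit of $u(u\xi)'$ also exists, and it vanishes because $u\xi$ is bounded. Hence $\xi'=O(u^{-2})$. The bound on $g_p'=\xi'-p\theta\xi$ follows, since $\theta(u)/u$ eventually decreases and $\theta(u-1)\sim\theta(u)$.

If $\beta>-1$, then $\delta\sim(1+\beta)/u$. If $\beta=-1$, then $\theta=u^{-1+o(1)}$ and $\omega_1=u^{-2+o(1)}$. With (a), this proves the last assertion.

(d) On the stated interval, $\theta(u)=\theta(v)\{1+O(\log v/v)\}$ and $\delta(u)=\delta(v)+O(\log v/v^2)$. Use (a) and $q(u)=q(v)\exp\int_u^v\theta$.

(e) Where $\theta(v)\log v\le1$, the factor $k^{\theta(v)}$ is bounded and (b) applies. Elsewhere $\eta(v)\le C\log v/v$, so the product is at most $v^{-2\gamma-1+o(1)}$. ∎

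**Lemma 9.** *The statistic $S$ does not decrease when a strictly increasing convex function is applied to the $z_i$. In particular, $S_k[R]\le S_k[\tilde R]$ if the local index of $R$ is at most that of $\tilde R$ on $[E,\infty)$. In the absence of ties, for $b\in(X_{n,n},\infty]$,*
$$B_{n,k}(\alpha)<b\iff S_k(b)<c_{n,k}(\alpha).\tag{8}$$

**Proof.** Let $y_i$ and $\tilde y_i$ be the excesses before and after the transformation, rescaled to have equal sums. By convexity, $\tilde y_i/y_i$ is non-decreasing in $y_i$. So there is a $t$ with $(\tilde y_i-y_i)(\tilde y_i+y_i-t)\ge0$ for all $i$. Summation gives $\sum\tilde y_i^2\ge\sum y_i^2$. The condition on local indices says that $\tilde R'/R'$ is non-decreasing, so that $\tilde R\circ R^{-1}$ is convex.

For $b<b'$, the function $-\log(b-x)$ is increasing and convex in $-\log(b'-x)$, and also in $x$. Hence $S_k(\cdot)$ is non-increasing. It is continuous, including at $\infty$, by location and scale invariance. This gives (8). ∎

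**Proof of Theorem 2.** On $\{E>u_0\}$ there are no ties, and $S_k(x^F)=S_k[s]\ge S_k[\ell]$ by Lemma 9. By (8), failure to cover then implies $S_k[\ell]<c_{n,k}(\alpha)$, which has probability at most $\alpha$. Also $P(E\le u_0)=P(K\le k)$.

For $B_n$, work on $\{E_{n-2^I,n}>u_0\}$ and use $\sum_i\alpha_i\le\frac\alpha3(\pi^2/2-2)<\alpha$. Finally, if $F$ is tame, then $ds/d\ell=\theta/\ell'$ has logarithmic derivative $\delta$, which is eventually positive by Lemma 8(a). ∎

For a continuous function $g$ on $[0,\infty)$, put
$$T_g(w):=\int_0^w\exp\Bigl(\int_0^tg\Bigr)dt.$$
Let $W$ be standard exponential. If $g$ is constant, $T_g(W)$ is generalized Pareto with shape $g$ and scale one. Suppose $R$ has local index $g$. By lack of memory, conditionally on $E=u$,
$$\Bigl\{\frac{R(E_{n-i,n})-R(E)}{R'(E)}\Bigr\}_{i<k}\ \text{ is an ordered sample of $k$ independent copies of }T_{g(u+\cdot)}(W).\tag{9}$$

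**Lemma 10.** *For each $M>0$ there are $C,\omega_*>0$ with the following property. Let $u_k>1$. On $[u_k-1,\infty)$, let $R$ have a local index $g$ with values in $[-M,1/8]$ and $|g'|\le\omega\le\omega_*$. For $0<x\le\sqrt k$, with probability at least $1-C/x^2$, we have $|E-u_k|\le1$ and*
$$\bigl|S_k[R]-g(u_k)\bigr|+\bigl|A_k[R]/R'(E)-1\bigr|\le C\omega+x/\sqrt k.$$
*If $k\to\infty$, $g(u_k)\to0$ and $\sqrt k\,\omega\to0$, then $\sqrt k\,(S_k[R]-g(u_k))\to N(0,1)$ in distribution.*

**Proof.** By Rényi's representation, $E$ has mean in $[u_k-1/k,u_k]$ and variance at most $1/k$. So $P(|E-u_k|>1)\le4/k\le4/x^2$.

Condition on $E=u$, with $|u-u_k|\le1$. Put $\bar g:=g(u_k)$, $Y:=T_{g(u+\cdot)}(W)$ and $\bar Y:=T_{\bar g}(W)$. Then
$$\max(Y,\bar Y)\le8e^{W/8},\qquad|Y-\bar Y|\le\omega(1+W)^3e^{W/8}.$$
Thus $Y$ has a bounded sixth moment. Its first two moments are within $C\omega$ of those of $\bar Y$, namely
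$$\Bigl(\frac1{1-\bar g},\ \frac2{(1-\bar g)(1-2\bar g)}\Bigr).$$
The map $(N_1,N_2)\mapsto(S,A)$ sends this point to $(\bar g,1)$. It is smooth, with bounded derivatives, on a neighbourhood of the compact curve formed by these points. Chebyshev's inequality and (9) give the first claim.

For the second, apply Lyapunov's theorem and the delta method, uniformly in $u$. The gradient of $S$ at $(1,2)$ is $(-2,1/2)$, and $\operatorname{Var}(W^2/2-2W)=1$. ∎

Apply Lemma 10 to $R=\ell$, with $\omega=4/(u_k-1)^2$. For $u_k$ large and $k\alpha\ge C$, it gives
$$c_{n,k}(\alpha)\ge-\lambda(u_k)-Cu_k^{-2}-C(k\alpha)^{-1/2}.\tag{10}$$
For intermediate $k$ with $\sqrt k\,u_k^{-2}\to0$, it gives
$$\sqrt k\,\bigl(c_{n,k}(\alpha)+\lambda(u_k)\bigr)\to-z_{1-\alpha}.\tag{11}$$

Let $H$ denote the Hellinger distance, taken as the $L^2$ distance between square roots of densities. The total variation distance between $m$-fold products is at most $\sqrt m\,H$.

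**Lemma 11.** *Let $0\le\vartheta<1/2$. Let $g,\tilde g$ be continuous, with values in $[-\vartheta,1]$ and $|\tilde g(w)-g(w)|\le\omega(1+w)$. Then the laws of $T_g(W)$ and $T_{\tilde g}(W)$ satisfy $H\le C_\vartheta\,\omega$.*

**Proof.** For $\tau\in[0,1]$ put $g^\tau:=g+\tau(\tilde g-g)$, $T^\tau:=T_{g^\tau}$ and $D(w):=\int_0^w(\tilde g-g)$. The density of $T^\tau(W)$ at $y=T^\tau(w)$ is $f_\tau(y)=\exp(-w-\int_0^wg^\tau)$. Differentiation at fixed $y$ gives
$$\partial_\tau\log f_\tau(y)=\bigl(1+g^\tau(w)\bigr)\int_0^wD(t)\exp\Bigl(-\int_t^wg^\tau\Bigr)dt-D(w).$$
This is at most $3\omega(1+w)^3e^{\vartheta w}$ in modulus. Since $2\vartheta<1$, the Fisher information satisfies $\mathcal I_\tau\le C_\vartheta\omega^2$.

For fixed $y>0$, the function $\tau\mapsto\sqrt{f_\tau(y)}$ is continuously differentiable on the relatively open set $\{\tau:T^\tau(\infty)>y\}$, and it vanishes elsewhere. As $\tau$ approaches a point outside that set, $w\to\infty$ and $f_\tau(y)\le e^{-w/2}\to0$. So its increment over $[0,1]$ is bounded by the integral of its absolute derivative over that set. Cauchy–Schwarz and Fubini give $H^2\le\frac14\int_0^1\mathcal I_\tau\,d\tau$. ∎

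For $0<p\le1$, let $b_p:=x^F+\frac p{1-p}\,q(E)$, with $b_1=\infty$.

**Proposition 12.** *Assume (T). There is a constant $C$ such that, for each $\varepsilon\in(0,1)$, the following holds once $u_k$ exceeds a constant depending on $F$ and $\varepsilon$. If $k\alpha\ge C$, $0<x\le\sqrt k$, $0<p\le1$ and*
$$(1-\varepsilon)\,p\,\theta(u_k)\ge(1+\varepsilon)\,\delta(u_k)+\frac{x+C\alpha^{-1/2}}{\sqrt k},\tag{12}$$
*then $P(B_{n,k}(\alpha)<b_p)\ge1-C/x^2$.*

**Proof.** For $d>0$, the function $-\log(x^F+d-V)=-\log(q+d)$ has local index
$$\xi-\theta\,\frac d{q+d}.\tag{13}$$
For $d=b_p-x^F$, this is at most $g_p$ on $[E,\infty)$. Lemma 9 gives $S_k(b_p)\le S_k[R_p]$, which is trivially true for $p=1$ as well. Hence, on $\{|E-u_k|\le1\}$,
$$S_k[R_p]<c_{n,k}(\alpha)\ \Longrightarrow\ B_{n,k}(\alpha)<b_p.\tag{14}$$
By Lemmas 8(c) and 10 and by (10), with probability at least $1-C/x^2$,
$$S_k[R_p]-c_{n,k}(\alpha)\le(\delta-p\theta+C\omega_p)(u_k)+\frac{x+C\alpha^{-1/2}}{\sqrt k}.$$
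By Lemma 8(a), $C\omega_p<\varepsilon(p\theta+\delta)$ eventually, uniformly in $p$. So the right side is negative under (12). ∎

**Proof of Theorem 3.** Deterministic functions without an argument are evaluated at $u_k$.

*Attainment.* With $p=1-1/r$, the event in (5) is $\{B_{n,k}(\alpha)<b_p\}$. If $\mu=\infty$, apply Proposition 12 with $\varepsilon=1/2$ and $x=(\sqrt k\,\theta)^{1/2}$, using $\eta\to0$. The probability tends to one, and nothing more is needed.

Let $\mu<\infty$. Then $\gamma=0$, and $\sqrt k\,\delta$ and $\sqrt k\,\omega_1$ tend to zero by Lemma 8. Lemma 10 gives $\sqrt k\,(S_k[R_p]+\lambda)\to N(-p\mu,1)$. By (11) and (14), the lower limit in (5) is at least $\Phi(p\mu-z_{1-\alpha})$. The reverse inequality follows from the second assertion, since $B_{n,k}(\alpha)$ is itself a competitor.

*Optimality.* For $\nu\in[0,1]$, let $F_\nu$ be the law of $R_\nu(W)$. Each $F_\nu$ is tame, and lies in $\mathcal D(G_0)$ because its local index tends to zero. The law $F_1$ is a translate of $F$, and $F_0$ has infinite endpoint.

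Let $Q_g$ be the GPD with shape $g$ and scale $1-g$. Let $Y$ be the vector of excesses over $X_{n-k,n}$. Under $F_\nu$, put $Y^*:=(1-g_\nu)Y/R_\nu'(E)$. By (9), Lemma 8(c), Lemma 11 and $\sqrt k\,\omega_1\to0$, the law of $Y^*$ is within $o(1)$, in total variation, of that of an ordered sample of size $k$ from $Q_{g_\nu}$.

For $|g|<1/4$, the density of $Q_g$ is continuously differentiable in $g$, and its Fisher information is continuous and positive (Smith, 1987). At $g=0$ the score is $y^2/2-2y+1$, so the information is one. A family with these properties is locally asymptotically normal, uniformly on compact parameter sets (Bickel et al., 1993, Propositions 2.1.1 and 2.1.2). Since $g_1\to0$ and $\sqrt k\,(g_\nu-g_1)\to\mu(1-\nu)$, the Neyman–Pearson lemma gives, for any events $\mathcal A_n$,
$$\limsup Q_{g_\nu}^k(\mathcal A_n)\le\alpha\ \Longrightarrow\ \limsup Q_{g_1}^k(\mathcal A_n)\le\Phi\bigl(\mu(1-\nu)-z_{1-\alpha}\bigr).\tag{15}$$

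By equivariance, $B_n'=X_{n-k,n}+\psi_n(Y)$, with $\psi_n$ positively homogeneous of degree one. For $r=\infty$, apply (15) with $\nu=0$ and $\mathcal A_n=\{\psi_n<\infty\}$.

For $r<\infty$, take $\nu>0$ and $r<r'<1/\nu$, and let $\mathcal A_n=\{\psi_n<r'/\theta\}$. Under $F_\nu$, failure to cover means
$$\psi_n(Y^*)<\frac{1-g_\nu}{\nu\,\theta(E)}.$$
Since $\theta(E)/\theta\to1$ in probability, the hypothesis of (15) holds. Under $F$, the event of interest is $\{\psi_n(Y^*)<r(1-g_1)/\theta(E)\}$. It is contained in $\{Y^*\in\mathcal A_n\}$, apart from an event of vanishing probability. Apply (15) and let $\nu\uparrow1/r$. ∎

**Proof of Corollary 4.** Part 1 follows from Theorem 2. Part 2 follows from (5) with $r=\infty$, and from (15) with $\nu=0$, which applies equally to randomized tests. Part 3 follows from Lemma 8(a), and part 4 is (11). ∎

**Proof of Theorem 5.** Since $E_{n,n}-v=O_p(1)$ and $\theta$ is bounded, $x^F-X_{n,n}$ has exact order $q(v)$ in probability. Part 3 thus follows from Lemma 8(e).

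*Upper bounds.* We use $B_n\le B_{n,2^i}(\alpha_i)$ and Proposition 12. For $k=2^{J+j}$ with $0\le j\le I-J$, we have $\alpha_{J+j}\ge\alpha/\{3(1+j)^2\}$. By Lemma 8(d),
$$\sqrt k\,\delta(u_k)\asymp2^{j/2}v\,\delta(v),\qquad\eta(u_k)\,q(E)=(1+o_p(1))\,\eta(v)\,q(v)\,k^{\theta(v)}.\tag{16}$$

**Case $\gamma=0$.** Choose $j=j_n\to\infty$ with $j\theta(v)\to0$ and $j/(\sqrt k\,\delta(u_k))\to0$. If $\beta>-1$, then $v\delta(v)\to1+\beta>0$, and any sufficiently slow sequence will do. If $\beta=-1$, take $j=I-J=O(\log v)$. Then $\theta(v)=v^{-1+o(1)}$, and $\sqrt k\,\delta(u_k)\ge v^{1/2-o(1)}$ by Lemma 8(a).

For $\varepsilon<1/4$, condition (12) now holds eventually with $x=j$ and $p=(1+4\varepsilon)\eta(u_k)$. Also $p\to0$ and $k^{\theta(v)}\sim v^{2\theta(v)}$. By (16), $B_n<x^F+(1+5\varepsilon)\Delta_n$ with probability tending to one.

**Case $-1/2<\gamma<0$.** Take $j=0$, so that $\sqrt k\,\delta(u_k)\asymp1$. For large fixed $M$, condition (12) holds eventually with $\varepsilon=1/2$, $x=\sqrt M$ and $p=M\eta(u_k)$. Hence $\liminf P(B_n<x^F+2M\Delta_n)\ge1-C/M$.

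**Case $\gamma\le-1/2$.** Take $k=2^i$ large and fixed, with $\varepsilon=p=1/2$ and $x=k^{1/4}$. Since $\alpha_i\ge\alpha/\{3(1+i)^2\}$ and $\theta\to-\gamma$, condition (12) holds for large $n$. So $B_n<x^F+q(E)$ with probability at least $1-Ck^{-1/2}$. For fixed $k$, we have $q(E)=O_p(q(v))$.

*Lower bounds.* Fix $u_0$ so large that, on $[u_0,\infty)$, $V$ is three times continuously differentiable, $\theta>0$, $0<\eta<1$ and $\eta$ decreases. Suppose $\tilde F_n\in\mathcal C(u_0)$ has endpoint $x^F+d_n$. Honesty gives
$$P_F(B_n'\ge x^F+d_n)\ge1-\alpha-\sqrt n\,H(F,\tilde F_n)-o(1).\tag{17}$$

**Case $\gamma>-1/2$.** For fixed $\kappa>0$, put
$$t:=\log\frac n{\kappa v^2},\qquad d:=\frac{q(t)\eta(t)}{1-\eta(t)}\sim\kappa^{-\gamma}\Delta_n.$$
Let $\tilde s:=-\log(q+d)$ on $(0,t]$. Continue it beyond $t$ as an affine function of $\ell$, with matching derivative $\tilde s'(t)=\theta(t)-\delta(t)$. Let $\tilde F_n$ be the law of $\tilde V(W)$, where $\tilde V:=x^F+d-e^{-\tilde s}$. Then $\tilde V=V$ on $(0,t]$. The endpoint of $\tilde F_n$ is $x^F+d$, because $\ell$ is unbounded.

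On $(u_0,t)$, formula (13) gives
$$\frac{\tilde s''}{\tilde s'}+\lambda=\theta\Bigl(\eta-\frac d{q+d}\Bigr).$$
The bracket decreases and vanishes at $t$, so it is non-negative. Hence $\tilde F_n\in\mathcal C(u_0)$.

Beyond $t$, the local index of $\tilde V$ is
$$\tilde g(u)=-\bigl(\theta(t)-\delta(t)\bigr)\frac{\ell'(u)}{\ell'(t)}-\lambda(u).$$
It equals $g_1(t)$ at $t$ and stays in $[g_1(t),0]$. By Lemma 7, $|\tilde g'|\le C\omega_1(t)$. The same bound holds for $|g_1'|$, by Lemma 8(c). As $\gamma>-1/2$, Lemma 11 applies to the two laws of excesses over $V(t)$, which have the same scale $V'(t)$. Therefore
$$nH^2(F,\tilde F_n)\le Cne^{-t}\omega_1(t)^2\le C\kappa\,\bigl(\theta(v)+1/v\bigr)^2.$$
If $\gamma=0$, take $\kappa=1$. The right side then tends to zero, and (17) completes part 1. If $\gamma<0$, let $\kappa\downarrow0$ after $n\to\infty$.

**Case $\gamma<-1/2$.** Put $d:=q(\log(n/\kappa))\sim\kappa^{-\gamma}q(v)$, $q_0:=q(u_0)$ and $\tau:=d/q_0$. Let $\tilde V:=V$ on $(0,u_0]$, and $\tilde V:=V(u_0)+(1+\tau)(V-V(u_0))$ beyond. The new endpoint is $x^F+d$, and $s$ changes by a constant on $(u_0,\infty)$. So $\tilde F_n\in\mathcal C(u_0)$.

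Let $\Psi(y):=1-F(x^F-y)$ and $f:=\Psi'$ on $(0,q_0)$. At $y=q(u)$ we have $f=\Psi/(\theta y)$ and $f'/f=(1+g_1)/(\theta y)$. Thus $f\le C\Psi/y$ and $|f'/f|\le C/y$.

Under $\tilde F_n$, the density of $x^F-X$ on $(-d,q_0)$ is
$$\tilde f(y)=\frac1{1+\tau}\,f\Bigl(\frac{y+d}{1+\tau}\Bigr).$$
For $d<y<q_0$, the argument of $f$ lies in $[y,y+d]$, so $|\log(\tilde f/f)|\le Cd/y$. Each law gives mass at most $\Psi(2d)$ to $\{y\le d\}$. Hence
$$H^2(F,\tilde F_n)\le2\Psi(2d)+Cd^2\int_d^{q_0}\Psi(y)\,y^{-3}\,dy\le C\Psi(d)=C\kappa/n.$$
The second inequality is Karamata's theorem, since $\Psi$ is regularly varying at zero with index $-1/\gamma<2$. Apply (17) and let $\kappa\downarrow0$. ∎

**Proof of Theorem 6.** Evaluate deterministic functions at $u_k$. By Lemma 10, $\zeta:=\hat\gamma-g_1=O_p(\omega_1+k^{-1/2})$. Also $V'(E)=\theta(E)q(E)$, $\theta(E)/\theta=1+O_p(1/u_k)$ and $\omega_1=O(1/u_k)$. With the bound on $A_k[V]$ in the same lemma, we obtain, with probability tending to one,
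$$1+D_n=\frac{1+O_p(u_k^{-1}+k^{-1/2})}{1-(\delta+\zeta)/\theta}.$$
Since $\theta/u_k\le\omega_1=O(\delta)$ and $\theta$ is bounded, this gives the stated order of $D_n$.

If $\gamma=0$ and $\sqrt k\,\delta\to b$, then $\sqrt k\,\omega_1\to0$. Hence $\sqrt k\,\zeta\to N(0,1)$ and $\sqrt k\,\theta\,(u_k^{-1}+k^{-1/2})\to0$, which gives the normal limit.

For $k=\lceil v^2\log^6v\rceil$, Lemma 8(a) gives $\sqrt k\,\theta\to\infty$ and $k^{-1/2}=o(\delta)$. By Lemma 8(d),
$$\tilde x^F-x^F=O_p\bigl(q(v)\,k^{\theta(v)}\eta(v)\bigr).$$
By Lemma 8(e), this is $o_p(x^F-X_{n,n})$. ∎
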